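# WHEN DO GRADIENTS CHARACTERIZE OPTIMALITY IN CONVEX SEMI-INFINITE PROGRAMMING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal, Kerzner and Zlobec proposed two optimality tests that use no constraint qualification. The first involves gradients at a trial point. The second, stated by them for linear constraints, involves only values and gradients at the candidate point. We determine when these tests are correct.

Fix a differentiable convex function $h$, and consider the programs with constraints $h(A(t)x+b(t))+c(t)\cdot x+c_0(t)\le0$, whose coefficients are continuous on a compact index set. The first test is correct for all these programs if and only if the second is correct for all those whose feasible set has an interior point. Both statements are equivalent to a local doubling condition on the second derivative of $h$ along lines.

For constraints with a common mean value constant near the candidate point, we prove a Kuhn-Tucker theorem with an arbitrary index set and no constraint qualification. It uses at most $n$ limits of normalized gradients, projected onto the directions spanned by the feasible set. For convex polynomials of even degree $m$, the best mean value constant is $m^{-2}\big(\log m+\tfrac12\log 8\pi+o(1)\big)^2$.

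## 1. INTRODUCTION

With infinitely many constraints, optimality may depend on constraints that are not binding. The report [1] accounts for them by evaluating every gradient at a trial point $x^*+\alpha d$, and it removes the parameter $\alpha$ for linear constraints. Its general criterion needs an additional hypothesis (Example 1 below). The journal version [2], quoted here from memory, supplies a sufficient one, the "uniform mean value property".

This paper asks for which constraints the criterion is true, and for which of those the parameter $\alpha$ can be removed. For the classes of constraints considered in Section 3, the two questions have the same answer. If the trial point gives a correct test throughout the class, then it can be dispensed with, once the program is restricted to the affine hull of its feasible set. Otherwise no test based on values and gradients at $x^*$ is correct, even for programs in one variable with interior points.

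Later work has followed three lines. Gradients at $x^*$ suffice under a perturbed Mangasarian-Fromovitz qualification and uniform differentiability [3]. Criteria based on immobile indices avoid the usual qualifications, but require smooth dependence on the index and a structured index set [4], [5]. The recent formulas of Caro, Correa and Hantoute [6] need neither, but use $\varepsilon$-subdifferentials of all positive multiples of the constraints, which depend on values away from $x^*$. Our results identify the classes in which exact gradients at $x^*$ can take their place, with no qualification and no smoothness in the index. To our knowledge this question has not been raised before.

The optimality conditions are proved in Section 2, and the necessity of their hypothesis in Section 3. Section 4 contains the multiplier rule. The best constant for polynomial constraints is found in Section 5.

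## 2. CHARACTERIZATION THEOREMS

We study the program

$$\text{(P)}\qquad \text{Min } f^0(x)\quad\text{s.t.}\quad f(x,t)\le0\ \text{ for all } t\in T,\qquad x\in\mathbb R^n,$$

where $f^0$ and all $f(\cdot,t)$ are convex and differentiable. Unless stated otherwise, $T$ is an arbitrary nonempty set. Let $F$ be the feasible set, fix $x^*\in F$, and put

$$s_t=-f(x^*,t),\qquad a_t=\nabla f(x^*,t),\qquad R_t(v)=f(x^*+v,t)+s_t-a_t\cdot v .$$

Each $R_t$ is convex and nonnegative, and $R_t(0)=0$. Consider the conditions

$$\text{(A)}\qquad d\cdot\nabla f^0(x^*)<0,$$

$$\text{(B)}\qquad \alpha\, d\cdot\nabla f(x^*+\alpha d,t)\le s_t\quad\text{for all }t\in T,$$

$$\text{(C)}\qquad d\cdot a_t\le s_t\quad\text{for all }t\in T.$$

Our (B) combines the conditions imposed in [1] on the binding and the non-binding constraints. We say that $x^*$ passes **Test I** if (A), (B) is inconsistent for every $\alpha>0$, and **Test II** if (A), (C) is inconsistent. These are the criteria of Theorem 1 and Corollary 3 of [1]. A test is *correct* for a program if the feasible points passing it are exactly the optimal ones.

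By convexity, (B) implies $x^*+\alpha d\in F$, which in turn implies (C) for $\alpha d$. Hence every optimal point passes Test I, and every point passing Test II is optimal. Both converses can fail.

**Example 1.** Let $f^0(x)=-x$, $x^*=0$, and

$$f(x,t)=(t-x)_+^2-t^2(1-x),\qquad t\in[0,1].$$

The points $0$ and $1$ are feasible, so $x^*$ is not optimal. All $s_t$ vanish. For $d>0$ and $0<t\le\min(\alpha d,1)$ we have $\nabla f(\alpha d,t)=t^2>0$. Thus $x^*$ passes Test I. With the single constraint $x_+^2\le0$ instead, $x^*$ is optimal but fails Test II.

**Definition 1.** Let $U$ be convex and $0<\theta\le\frac12$. A differentiable convex function $g$ has *mean value constant $\theta$ on $U$* if

$$(y-x)\cdot\nabla g\big(x+\theta(y-x)\big)\le g(y)-g(x)\qquad\text{for all }x,y\in U. \tag{1}$$

Program (P) is *uniform at $x^*$* if all $f(\cdot,t)$ have a common mean value constant $\theta$ on a closed ball with centre $x^*$ and radius $\rho>0$.

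Inequality (1) persists when $\theta$ is decreased. It is preserved by nonnegative linear combinations, by affine substitutions and by the addition of affine functions. It is the hypothesis of [2], made uniform over segments, and the next theorem is essentially due to that paper.

**THEOREM 1.** *Let (P) be uniform at $x^*$. If $x^*+d\in F$ and $|d|\le\rho$, then (B) holds with $\alpha=\theta$. Consequently $x^*$ is optimal if and only if it passes Test I.*

*Proof.* By (1),

$$\theta\, d\cdot\nabla f(x^*+\theta d,t)\le\theta\big(f(x^*+d,t)+s_t\big)\le s_t.$$

If $x^*$ is not optimal, such a $d$ can be chosen to satisfy (A). ∎

The removal of $\alpha$ rests on two properties of the remainders.

**Lemma 1.** *Let (P) be uniform at $x^*$, and put $\kappa=\theta/(1-\theta)$ and $\Lambda=2/\theta-1$. For $|v|\le\rho$ and all $t\in T$,*

$$R_t(-\kappa v)\le R_t(v),\qquad R_t(v/\Lambda)\le \frac{R_t(v)}{\Lambda+1}. \tag{2}$$

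*Proof.* The function $R_t$ satisfies (1) on the ball $|v|\le\rho$, and $\nabla R_t(0)=0$. For $x=-\kappa v$ and $y=v$, the intermediate point in (1) is $0$. This gives the first inequality.

For $u=v/\Lambda$, $x=-u$ and $y=v$, the intermediate point is $u$. Convexity and (1) then give

$$(\Lambda+1)R_t(u)\le(\Lambda+1)\,u\cdot\nabla R_t(u)\le R_t(v)-R_t(-u)\le R_t(v).\qquad∎$$

Write $\sigma_t(d)=s_t-a_t\cdot d$. Starting from $L_0=\mathbb R^n$, define

$$E_j=\{d\in L_j:\ \sigma_t(d)\ge0\text{ for all }t\},$$

choose $d_j$ in the relative interior $\operatorname{ri}E_j$, and set

$$L_{j+1}=\{v\in\operatorname{span}E_j:\ \text{for some }\varepsilon>0,\ R_t(\varepsilon v)\le\sigma_t(d_j)\text{ for all }t\}. \tag{3}$$

For an index with $\sigma_t(d_j)=0$, condition (3) asks that $v$ be a direction of constancy in the sense of [1]. For the other indices it imposes a rate. The recursion is modelled on the reduction procedures of [7] and [8].

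**THEOREM 2.** *Let (P) be uniform at $x^*$, and let $L=\operatorname{span}(F-x^*)$. Then the $L_j$ are subspaces, independent of the choice of the $d_j$, and $L_n=L$. The point $x^*$ is optimal if and only if (A), (C) has no solution $d\in L$. In particular, if $F$ has an interior point, then $x^*$ is optimal if and only if it passes Test II.*

*Proof.* Suppose that $L_j$ is a subspace containing $F-x^*$. Then $E_j$ is convex and contains $F-x^*$, hence also $0$. For $e\in E_j$ there is $\eta>0$ with $d_j+\eta(d_j-e)\in E_j$. Therefore

$$\sigma_t(e)\le(1+1/\eta)\,\sigma_t(d_j)\qquad\text{for all }t. \tag{4}$$

Also $R_t(\lambda v)\le\lambda R_t(v)$ for $0\le\lambda\le1$. These two facts show that $L_{j+1}$ does not depend on $d_j$.

The set $L_{j+1}$ is a convex cone, because the $R_t$ are convex. We may decrease $\varepsilon$ in (3) until $|\varepsilon v|\le\rho$, so the first inequality in (2) shows that $L_{j+1}$ is symmetric. Thus it is a subspace. If $x^*+e\in F$, then $R_t(e)\le\sigma_t(e)$ for all $t$, and (4) gives $e\in L_{j+1}$.

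By induction, the $L_j$ are decreasing subspaces containing $L$. The sequence is constant from its first repetition on, so $L_{n+1}=L_n$. In particular $\operatorname{span}E_n=L_n$.

Let $d\in\operatorname{ri}E_n$, and use it as $d_n$. Since $d\in L_{n+1}$, there is $\varepsilon\in(0,1]$ with $|\varepsilon d|\le\rho$ and $R_t(\varepsilon d)\le\sigma_t(d)$ for all $t$. Choose $i$ with $(\Lambda/(\Lambda+1))^i\le\varepsilon$, and put $\alpha=\varepsilon\Lambda^{-i}$. Applying the second inequality in (2) $i$ times, we get

$$R_t(\alpha d)\le(\Lambda+1)^{-i}\sigma_t(d)\le\alpha\,\sigma_t(d).$$

Hence, for all $t$,

$$f(x^*+\alpha d,t)\le-s_t+\alpha\, a_t\cdot d+\alpha\,\sigma_t(d)=-(1-\alpha)s_t\le0.$$

So every $d\in\operatorname{ri}E_n$ has a positive multiple in $F-x^*$. It follows that $L_n=L$.

If some point of $E_n$ satisfies (A), then so does a point of $\operatorname{ri}E_n$, and $x^*$ is not optimal. Conversely, if $x\in F$ is better than $x^*$, then $x-x^*$ lies in $E_n$ and satisfies (A). ∎

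**Example 2.** The rates in (3) cannot be ignored. For $t\in[0,1]$, compare the constraints $t(x^2-t)\le0$ and $t^2(x^2-1)\le0$. At $x^*=0$ they have the same values, gradients and directions of constancy. Their feasible sets are $\{0\}$ and $[-1,1]$. With $d_0=0$ we have $\sigma_t(d_0)=t^2$, and (3) gives $L_1=\{0\}$ and $L_1=\mathbb R$, respectively.

## 3. PROGRAMS WITH DOUBLING CONSTRAINTS

Let $h:\mathbb R^\nu\to\mathbb R$ be convex and differentiable, hence continuously differentiable. An *$h$-program* is a program (P), in any number of variables, with

$$f(x,t)=h\big(A(t)x+b(t)\big)+c(t)\cdot x+c_0(t),$$

where $T$ is a compact subset of a Euclidean space and $A,b,c,c_0$ are continuous. Such programs satisfy the standing assumptions of [1].

**Definition 2.** The function $h$ is *doubling* if for every closed ball $U$ there is $K>0$ such that

$$v\cdot\big(\nabla h(z+v)-\nabla h(z)\big)\le K\,v\cdot\big(\nabla h(z)-\nabla h(z-v)\big)\quad\text{whenever }z\pm v\in U. \tag{5}$$

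Thus, along any line, the second derivative of $h$ gives comparable masses to adjacent intervals of equal length.

**THEOREM 3.** *The following statements are equivalent.*

*(a) Test I is correct for every $h$-program.*

*(b) Test II is correct for every $h$-program whose feasible set has an interior point.*

*(c) Let two $h$-programs have the same objective and index set, feasible sets with interior points, and the same data $(s_t,a_t)_{t\in T}$ at a feasible point $x^*$. Then $x^*$ is optimal for both or for neither.*

*(d) The function $h$ has a positive mean value constant on every closed ball.*

*(e) The function $h$ is doubling.*

*If (e) fails, then (a), (b) and (c) already fail with $n=1$, $T=[0,1]$ and a linear objective.*

*Proof.* The points $A(t)x+b(t)$, with $t\in T$ and $|x-x^*|\le1$, lie in a ball. So (d) makes every $h$-program uniform at each feasible point, and Theorems 1 and 2 give (a) and (b). Clearly (b) implies (c). Three steps remain.

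*(i) If (d) fails, then so does (a).* There are a closed ball $U$, numbers $\alpha_j\downarrow0$, and points $u_j,\,u_j+v_j\in U$ at which (1) fails with $\theta=\alpha_j$. We may assume that $(u_j,v_j)$ converges. The convex functions

$$q_j(s)=h(u_j+sv_j)-(1-s)h(u_j)-s\,h(u_j+v_j)$$

satisfy

$$q_j(0)=q_j(1)=0,\qquad q_j'(\alpha_j)>0. \tag{6}$$

Take continuous functions $u,v$ on $[0,1]$ with values $u_j,v_j$ at $t=1/j$. Minimize $-x$ subject to

$$f(x,t)=h\big(u(t)+xv(t)\big)-(1-x)h(u(t))-x\,h\big(u(t)+v(t)\big)\le0 .$$

The interval $[0,1]$ is feasible, so $x^*=0$ is not optimal. All $s_t$ vanish. A solution of (A), (B) would have $d>0$ and $q_j'(\alpha d)\le0$ for all $j$. This contradicts (6) once $\alpha_j\le\alpha d$. Hence $x^*$ passes Test I.

*(ii) If (d) fails, then so does (c).* By (6), $q_j$ has a negative minimum at a point $\xi_j\in(0,\alpha_j)$. The vectors $z_j=u_j+\xi_jv_j$ and $w_j=(1-\xi_j)v_j$ converge. Interpolate them at $t=1/j$ by continuous functions $z,w$ on $[0,1]$. With

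$$D(y,z)=h(y)-h(z)-(y-z)\cdot\nabla h(z),$$

minimize $-x$ subject to

$$f(x,t)=D\big(z(t)-xw(t),z(t)\big)-D\big(z(t)+w(t),z(t)\big)\le0 .$$

This is an $h$-program. We have $f(-1,t)=0$ and $f(0,t)\le0$, so $[-1,0]$ is feasible. Moreover $\nabla f(0,t)=0$ for every $t$.

Since $q_j'(\xi_j)=0$, we have $D(u_j+sv_j,z_j)=q_j(s)-q_j(\xi_j)$. Therefore

$$f(x,1/j)=q_j\big(\xi_j-(1-\xi_j)x\big). \tag{7}$$

By convexity, $q_j(s)>0$ for $s<0$. As $\xi_j\to0$, no $x>0$ is feasible, and $x^*=0$ is optimal.

The constant constraints $f(0,t)\le0$ also define an $h$-program, with the same data at $0$. Its feasible set is $\mathbb R$, so $0$ is not optimal for it.

*(iii) Statements (d) and (e) are equivalent.* Assume (5) on $U$, and let $\theta=1/(K+2)$. For $x,y\in U$, let $\psi$ be the derivative of $s\mapsto h(x+s(y-x))$. It is nondecreasing, and (5) gives

$$\psi(\theta)-\psi(0)\le K\big(\psi(2\theta)-\psi(\theta)\big).$$

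Since $\theta K=1-2\theta$,

$$\int_0^\theta\big(\psi(\theta)-\psi\big)\le(1-2\theta)\big(\psi(2\theta)-\psi(\theta)\big)\le\int_\theta^1\big(\psi-\psi(\theta)\big).$$

Thus $\psi(\theta)\le\int_0^1\psi$, which is (1).

Conversely, let $h$ have mean value constant $\theta$ on the ball concentric with $U$ and of three times its radius. Put $\kappa=\theta/(1-\theta)$. For $z\pm v\in U$, set

$$\mu(s)=v\cdot\big(\nabla h(z+sv)-\nabla h(z-v)\big).$$

This function is nondecreasing, and $\mu(-1)=0$. Let $0\le r\le1$ and $\delta=\kappa(r+1)/2$. Apply (1) from $z+(r+2\delta)v$ to $z-v$. The intermediate point is $z+rv$, so the mean of $\mu$ on $[-1,r+2\delta]$ is at most $\mu(r)$. Hence

$$\delta\big(\mu(r+\delta)-\mu(r)\big)\le\int_r^{r+2\delta}\big(\mu-\mu(r)\big)\le\int_{-1}^r\big(\mu(r)-\mu\big)\le(r+1)\mu(r).$$

As $\delta\ge\kappa/2$, we obtain $\mu(r+\kappa/2)\le(1+2/\kappa)\mu(r)$. Iteration gives

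$$\mu(1)\le(1+2/\kappa)^{\lceil2/\kappa\rceil}\mu(0),$$

which implies (5). ∎

**Remark 1.** Conditions of this kind are familiar in analysis. For non-affine $h$ of one variable, (5) is the local form of the Beurling-Ahlfors quasisymmetry condition on $h'$ [9]. In several variables, estimates like (2) occur in the study of doubling Monge-Ampère measures and the engulfing property [10], [11]. The new content of Theorem 3 is the equivalence with (a), (b) and (c).

The same argument applies to classes that are not generated by one function.

**Corollary 1.** *Let $\mathcal C$ be a nonempty class of differentiable convex functions on Euclidean spaces. Suppose it is closed under affine substitutions, positive multiples and the addition of affine functions. Consider the programs with constraints in $\mathcal C$, with $T$ a compact subset of a Euclidean space and $f(x,\cdot)$ continuous. The following statements are equivalent:*

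- *Test I is correct for all these programs.*
- *Test II is correct for all those whose feasible set has an interior point.*
- *The members of $\mathcal C$ have a common mean value constant on their whole domains.*

*Proof.* Theorems 1 and 2 show that the last statement implies the others. If it fails, then $\mathcal C$ contains functions $q_j$ satisfying (6) with $\alpha_j\downarrow0$. Let $T=\{0\}\cup\{1/j:j\ge1\}$ and $f(\cdot,0)=0$. For $f(\cdot,1/j)$ take a positive multiple of $q_j$, or of the function in (7), small enough to be bounded in modulus by $1/j$ on $[-j,j]$. As in (i) and (ii), the first program defeats Test I and the second defeats Test II. ∎

**Example 3.** For $p>1$, the function $|z|^p$ on $\mathbb R$ is doubling. Indeed, the quotient of the two increments in (5) is a continuous function of $z/v$ that tends to $1$ at infinity.

The function $z_+^2$ and Huber's function are not doubling, since each is affine on one interval and strictly convex on an adjacent one.

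Smoothness and strict convexity together are not enough. If $h''(z)=e^{-1/z^2}$, then (5) fails for $z=v\downarrow0$.

**Corollary 2.** *Every real analytic convex function $h$ on $\mathbb R^\nu$ is doubling.*

*Proof.* We use the following form of resolution of singularities [12, Theorem 3.1]. Let a nonzero ideal sheaf on a connected open set be generated by a possibly infinite family of analytic functions. Over a neighbourhood of any compact set there is a finite composite $\pi$ of blowings-up, proper and surjective, after which the ideal is locally generated by a monomial in suitable coordinates. The factorization below follows [12, Section 5].

We may assume that $h$ is not affine. For $p=(x,y)$, put

$$\omega(s,p)=\frac{d^2}{ds^2}h\big(x+s(y-x)\big)\ge0.$$

Inequality (1) reads

$$\int_0^\theta\omega(s,p)\,ds\le\int_0^1(1-s)\,\omega(s,p)\,ds. \tag{8}$$

Apply the cited theorem to the functions $\omega(s,\cdot)$, $s\in\mathbb R$, and the compact set $U\times U$. In a coordinate box centred at a point of $\pi^{-1}(U\times U)$, every $\omega(s,\pi(u))$ is divisible by the generating monomial $u^\gamma$. Thus

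$$\omega(s,\pi(u))=u^\gamma\,\tilde\omega(s,u)$$

with $\tilde\omega$ analytic. Since $u^\gamma$ belongs to the ideal, $\tilde\omega(\cdot,0)$ is not identically zero. By analyticity it is not identically zero on $[0,1]$.

Hence, for some $M$ and all $u$ near $0$,

$$\max_{0\le s\le1}|\tilde\omega(s,u)|\le M\int_0^1(1-s)\,|\tilde\omega(s,u)|\,ds.$$

By compactness of $\pi^{-1}(U\times U)$, the same inequality holds for $\omega(\cdot,p)$, with one constant $M\ge2$ for all $p\in U\times U$. So (8) holds with $\theta=1/M$, and Theorem 3 applies. ∎

**Remark 2.** It follows that (P) is uniform at every feasible point whenever

$$f(x,t)=\sum_{i=1}^N\lambda_i(t)\,h_i\big(A_i(t)x+b_i(t)\big)+c(t)\cdot x+c_0(t),$$

with each $h_i$ doubling, $\lambda_i\ge0$, and $A_i,b_i$ bounded. No continuity in $t$ is needed. This covers $\ell_p$ constraints with $p>1$, logistic constraints, and geometric programming constraints in logarithmic variables.

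## 4. THE KUHN-TUCKER THEORY

Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}(F-x^*)$. Denote by $G$ the set of all limits

$$\lim_{i\to\infty}\frac{\Pi a_{t_i}}{|\Pi a_{t_i}|},\qquad\text{where}\quad \Pi a_{t_i}\ne0\quad\text{and}\quad\frac{s_{t_i}}{|\Pi a_{t_i}|}\to0 .$$

Constant sequences contribute the binding constraints. A sequence of non-binding constraints contributes when its slacks are negligible in comparison with its projected gradients. For linear systems, such limits are a form of the extended active constraints of [13].

**THEOREM 4.** *Let (P) be uniform at $x^*$. Then $x^*$ is optimal if and only if there are $g_1,\dots,g_r\in G$ and $\lambda_1,\dots,\lambda_r\ge0$, with $0\le r\le\dim L$, such that*

$$\text{(K-T)}\qquad \Pi\nabla f^0(x^*)+\sum_{i=1}^r\lambda_ig_i=0 .$$

*Proof.* The case $L=\{0\}$ is trivial. Otherwise, let $E=E_n$ be the set of solutions of (C) in $L$. By the proof of Theorem 2, $E$ contains a ball of $L$, say with centre $\bar d$ and radius $\beta>0$.

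The set $G$ is compact, possibly empty, and $g\cdot d\le0$ for all $g\in G$ and $d\in E$. Taking $d=\bar d+\beta g$ gives $g\cdot\bar d\le-\beta$. Thus the convex hull of $G$ is compact and omits $0$. Therefore the convex cone generated by $G$ is closed.

Let $d\in L$ satisfy $g\cdot d\le0$ for all $g\in G$, and put $e=d+\eta\bar d$ with $\eta>0$. We claim that a positive multiple of $e$ lies in $E$. Otherwise there are indices $t_i$ with

$$\Pi a_{t_i}\cdot e>i\,s_{t_i}.$$

Then $\Pi a_{t_i}\ne0$ and $s_{t_i}/|\Pi a_{t_i}|\le|e|/i$. A subsequence produces $g\in G$ with $g\cdot e\ge0$, whereas $g\cdot e\le-\eta\beta$. This proves the claim.

Letting $\eta\to0$, we see that the closed cone generated by $E$ is the polar of $G$ in $L$. By Theorem 2 and the bipolar theorem, $x^*$ is optimal exactly when $-\Pi\nabla f^0(x^*)$ belongs to the convex cone generated by $G$. Carathéodory's theorem gives the bound on $r$. ∎

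**Corollary 3.** *Condition (K-T) characterizes optimality in every $h$-program if and only if $h$ is doubling.*

*Proof.* Sufficiency follows from Theorems 3 and 4. When $F$ has an interior point, $\Pi$ is the identity, and (K-T) depends only on $\nabla f^0(x^*)$ and the data $(s_t,a_t)$. So its validity implies statement (c) of Theorem 3. ∎

**Example 4.** In Example 6 of [1] one minimizes $x_1-x_2$ subject to

$$x_1^2+tx_2-t^2\le0,\qquad -x_1-tx_2-t\le0,\qquad t\in[0,1].$$

The ordinary Kuhn-Tucker condition fails at $x^*=0$. The constraints are quadratic, so the program is uniform with $\theta=\frac12$. Recursion (3) gives $L=L_1=\{d:d_1=0\}$. In the first family, $\Pi a_t=(0,t)$ and $s_t=t^2$. Letting $t\downarrow0$ shows that $(0,1)\in G$. Since $\Pi\nabla f^0=(0,-1)$, condition (K-T) holds with one multiplier, and $x^*$ is optimal.

## 5. AN APPLICATION TO POLYNOMIAL CONSTRAINTS

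Let $m=2k\ge2$. Denote by $\theta_m$ the largest mean value constant on $\mathbb R^n$ shared by all convex polynomials of degree at most $m$.

**THEOREM 5.** *The number $\theta_m$ does not depend on $n$. It is the least positive zero of the determinant of*

$$H(\theta)=\left[\frac1{(i+j+1)(i+j+2)}-\frac{\theta^{\,i+j+1}}{i+j+1}\right]_{i,j=0}^{k-1},$$

*and, as $m\to\infty$,*

$$\sqrt{\theta_m}=\frac{\log m+\frac12\log(8\pi)+o(1)}{m}. \tag{9}$$

*Theorems 1, 2 and 4 therefore apply to every program whose constraints are convex polynomials of degree at most $m$, with arbitrary dependence on $t$. In such a program, $x^*+d\in F$ implies (B) with $\alpha=\theta_m$. No larger value of $\alpha$ works for all such programs.*

*Proof.* Along a line, the second derivative of a convex polynomial of degree at most $2k$ is nonnegative. It is therefore a sum of squares of polynomials $r$ of degree less than $k$. Every such square occurs. By (8), $\theta$ is a common mean value constant exactly when

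$$\int_0^\theta s\,r(s)^2\,ds\le\int_\theta^1(1-s)\,r(s)^2\,ds\qquad(\deg r<k). \tag{10}$$

This says that $H(\theta)$ is positive semidefinite. The matrix $H(0)$ is positive definite, $H$ is strictly decreasing in the semidefinite order, and its first entry vanishes at $\frac12$. The first assertion follows.

Choose $r\ne0$ giving equality in (10) at $\theta_m$, and let $q''=r^2$ with $q(0)=q(1)=0$. Then $q'(\theta_m)=0$. For the constraint $q(x)\le0$, with $x^*=0$ and $d=1$, condition (B) holds only if $\alpha\le\theta_m$. Together with Theorem 1, this proves the assertions about programs.

To prove (9), define

$$N_k(\theta)=\max_{r\ne0,\ \deg r<k}\ \frac{\int_0^\theta s\,r^2\,ds}{\int_\theta^1r^2\,ds}.$$

If $N_k(\theta)>1$, then (10) fails. If $N_{k+1}(\theta)\le(1-\theta)^2$, then (10) holds, as one sees by inserting $(1-s)r$ in the quotient. Thus

$$N_k(\theta)>1\ \Rightarrow\ \theta>\theta_m,\qquad N_{k+1}(\theta)\le(1-\theta)^2\ \Rightarrow\ \theta\le\theta_m. \tag{11}$$

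Write $\theta=\tanh^2(\tau/2)$ and $X=\cosh\tau$. We claim that

$$N_k(\theta)\sim\frac{e^{2k\tau}}{32\pi k^2}\qquad\text{as }\tau\to0\text{ and }k\tau\to\infty. \tag{12}$$

The substitution $s=(1-\theta)(X-x)/2$ gives $N_k=\frac12(1-\theta)V$, where

$$V=\max_{r\ne0,\ \deg r<k}\ \frac{\int_1^X(X-x)\,r(x)^2\,dx}{\int_{-1}^1r(x)^2\,dx}.$$

Let $P_j$ be the Legendre polynomials, and put

$$Q(x,y)=\sum_{j<k}(j+\tfrac12)P_j(x)P_j(y),\qquad S(u)=Q(\cosh u,\cosh u).$$

We use two classical formulas (see [14]):

$$P_j(\cosh u)=\sum_{i=0}^jc_{ij}\,e^{(j-2i)u}=\frac1\pi\int_{-u}^u\frac{e^{(j+1/2)v}\,dv}{\sqrt{2\cosh u-2\cosh v}},$$

where $c_{ij}=c_{j-i,j}>0$ and $\sum_ic_{ij}=1$. The first shows that $P_j(\cosh u)$ is nondecreasing for $u\ge0$, that it is at most $e^{ju}$, and that

$$P_j(\cosh u)\ge e^{-j(\tau-u)}P_j(\cosh\tau)\qquad(0\le u\le\tau). \tag{13}$$

In the second, $2\cosh u-2\cosh v=(u^2-v^2)(1+O(u^2))$. Hence, uniformly in $j$,

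$$P_j(\cosh u)=I_0\big((j+\tfrac12)u\big)\big(1+O(u^2)\big),$$

where $I_0(y)\sim e^y/\sqrt{2\pi y}$ is the modified Bessel function.

Let $u\to0$ and $ku\to\infty$. The terms of $S(u)$ with $j\ge k/2$ are uniformly asymptotic to $e^{(2j+1)u}/(2\pi u)$. The other terms total at most $k^2e^{ku}$, which is $o(u^{-2}e^{2ku})$. Summing, we find

$$S(u)\sim\frac{e^{2ku}}{4\pi u^2}. \tag{14}$$

For a lower bound on $V$, take $r=Q(\cdot,X)$. Then $\int_{-1}^1r^2=S(\tau)$, and (13) yields

$$V\ge S(\tau)\int_0^\tau(\cosh\tau-\cosh u)\,e^{-2k(\tau-u)}\sinh u\,du\sim S(\tau)\frac{\tau^2}{4k^2}.$$

The last step follows from the substitution $u=\tau-y/k$ and dominated convergence.

For an upper bound, the Cauchy-Schwarz inequality gives $r(x)^2\le Q(x,x)\int_{-1}^1r^2$. So

$$V\le\int_0^\tau(\cosh\tau-\cosh u)\,S(u)\sinh u\,du.$$

On $[\tau/2,\tau]$, formula (14) gives, uniformly,

$$S(u)\sim(\tau/u)^2e^{-2k(\tau-u)}S(\tau).$$

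By the same substitution, this part of the integral is asymptotic to $S(\tau)\tau^2/(4k^2)$. The part over $[0,\tau/2]$ is $O(\tau^4S(\tau/2))=O(\tau^4e^{-k\tau}S(\tau))$. It is negligible, because $(k\tau)^2e^{-k\tau}\to0$. Hence $V\sim e^{2k\tau}/(16\pi k^2)$, which proves (12).

Finally, fix $\eta\ne0$ and let $m\tau=\log(8\pi m^2)+\eta$. By (12), both $N_k$ and $N_{k+1}$ tend to $e^\eta$. For large $m$, (11) gives $\theta_m<\theta$ if $\eta>0$, and $\theta_m\ge\theta$ if $\eta<0$. Since

$$m\sqrt\theta=\log m+\tfrac12\log(8\pi)+\tfrac12\eta+o(1)$$

and $\eta$ is arbitrary, (9) follows. ∎

**Remark 3.** The first two values are $\theta_2=\frac12$ and

$$\theta_4=\tfrac12\Big(1-\sqrt{2/\sqrt3-1}\,\Big)\approx0.3033.$$

Tchakaloff's theorem [15] places a mean value point of any polynomial of degree at most $2k$ between the extreme nodes of the $k$-point Gauss rule. It gives a lower bound for $\theta_m$ of order $m^{-2}$. By (9), convexity improves this by a factor of exact order $\log^2m$. Estimate (12) is a polynomial relative of Slepian's concentration asymptotics [16], which are not used in the proof.

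**Remark 4.** Since $\theta_m\to0$, Corollary 1 shows that both tests fail for the class of all convex polynomials. The bound on the degree in Theorem 5 cannot be omitted.

## References

[1] A. Ben-Tal, L. Kerzner and S. Zlobec, *Optimality conditions for convex semi-infinite programming problems*, Technical Report No. 65, December 1975.

[2] A. Ben-Tal, L. Kerzner and S. Zlobec, same title, *Naval Res. Logist. Quart.* 27 (1980), 413–435.

[3] B. S. Mordukhovich and T. T. A. Nghia, Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs, *Math. Program.* 139 (2013), 271–300.

[4] O. I. Kostyukova, T. V. Tchemisova and S. A. Yermalinskaya, Convex semi-infinite programming: implicit optimality criterion based on the concept of immobile indices, *J. Optim. Theory Appl.* 145 (2010), 325–342.

[5] O. I. Kostyukova and M. V. Kulagina, Optimality criterion for semi-infinite programming problems with faithfully convex constraint functions, *Probl. Fiz. Mat. Tekh.* 1(30) (2017), 47–53.

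[6] S. Caro, R. Correa and A. Hantoute, Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342 (2026).

[7] R. A. Abrams and L. Kerzner, A simplified test for optimality, *J. Optim. Theory Appl.* 25 (1978), 161–170.

[8] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[9] A. Beurling and L. Ahlfors, The boundary correspondence under quasiconformal mappings, *Acta Math.* 96 (1956), 125–142.

[10] C. E. Gutiérrez and Q. Huang, Geometric properties of the sections of solutions to the Monge-Ampère equation, *Trans. Amer. Math. Soc.* 352 (2000), 4381–4396.

[11] L. Forzani and D. Maldonado, Properties of the solutions to the Monge-Ampère equation, *Nonlinear Anal.* 57 (2004), 815–829.

[12] E. Bierstone, P. D. Milman and G. Valette, Arc-quasianalytic functions, arXiv:1401.7683.

[13] M. A. Goberna, M. A. López and M. I. Todorov, Extended active constraints in linear optimization with applications, *SIAM J. Optim.* 14 (2003), 608–619.

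[14] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010, §§14.12 and 18.5.

[15] L. Tchakaloff, Sur la structure des ensembles linéaires définis par une certaine propriété minimale, *Acta Math.* 63 (1934), 77–97.

[16] D. Slepian, Prolate spheroidal wave functions, Fourier analysis and uncertainty IV, *Bell System Tech. J.* 43 (1964), 3009–3057.
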